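# Whose Patience Governs Exploration? An Index Theorem for Two Platforms That Compete in Ad Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Two platforms, each with one line of content, compete for a long-lived user by adjusting ad loads, which act as prices. Her match with each line is good or bad, independently across lines, and is learned from public feedback with an arbitrary distribution. We solve this game for all discount factors $\delta_1,\delta_2$ of the firms and $\beta$ of the user. It has a cautious Markov perfect equilibrium in which she visits the firm with the higher index, and the index is explicit. Where a single decision maker with discount factor $d$ adds an exploration bonus $b(d)$ to the log-odds of a good match, the market adds

$$b(\delta_1)+b(\delta_2)-b(\beta).$$

Up to ties, this is the only cautious equilibrium whose allocation is monotone in beliefs. Without ad loads, competition is known to impose the user's time preference on the firms. With them, her patience enters with the opposite sign: if equally patient firms face a less patient user, the duopoly's bonus exceeds the monopoly's.

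**Keywords:** bandit, recommendation algorithm, ad load, dynamic price competition, unequal discounting, Gittins index, Wiener–Hopf factorization.

## 1 Introduction

Content platforms personalize both what a user sees and how much advertising comes with it. The two decisions are linked through learning. A lighter ad load wins a visit, the visit reveals something about the user's taste, and that information changes what each platform can charge her later. The parties need not value the future equally. A platform may run an algorithm trained on lifetime revenue, while its user cares mostly about the next video.

Cao, Ma, Ning, and Sun (2022), henceforth CMNS, make this gap in patience central to the theory of competing recommendation algorithms. In their model a monopolist explores according to its own discount rate, whereas duopolists explore according to the user's. When the user is impatient, competition therefore reduces exploration, and with a myopic user it removes the return to forward-looking algorithms. CMNS let only a monopolist choose its ad load, and they name pricing as an element of competition that could change their conclusions.

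Adding prices raises a difficult problem. With a common discount factor, price competition is efficient, so the equilibrium can be read off a planner's bandit problem (Bergemann and Välimäki 1996). With unequal discount factors, future payments no longer cancel from the sum of payoffs. Three coupled dynamic programs remain, and neither the efficiency argument nor the Gittins theorem applies.

We solve this problem for two firms, each carrying one line of content with a binary match and public feedback. The feedback distributions and all three discount factors are arbitrary. Throughout, we study cautious Markov perfect equilibria, in which no firm prices below its opportunity cost.

Theorem 1 shows that the market follows an index rule and gives the index in closed form. Theorem 2 proves uniqueness among monotone equilibria and, for symmetric feedback, among equilibria with Lipschitz profits. Table 1 compares the result with the benchmarks in CMNS. On the log-odds scale, the two forms of competition lie at equal distances from monopoly, on opposite sides.

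**Table 1: Exploration bonus when the firms discount by $\delta$ and the user by $\beta$**

| Market | Bonus added to log-odds | Effect of a less patient user |
|---|---|---|
| Duopoly without ad loads | $b(\beta)$ | Smaller bonus |
| Monopoly | $b(\delta)$ | None |
| Duopoly with ad loads | $2b(\delta)-b(\beta)$ | Larger bonus |

The consequences are clearest when a niche firm faces a mass-market firm. As the firms become patient, a user who dislikes the niche is served it asymptotically twice as long as under monopoly, provided the feedback has finite positive relative entropy. An industry-wide upgrade to forward-looking algorithms can hurt her, and it can be valuable to the niche firm even when she is myopic.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 solves it, Section 5 considers algorithmic upgrades, and Section 6 concludes. Proofs are in the Appendix.

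## 2 Literature Review

### Learning and Price Competition

Our game and the cautious refinement come from Bergemann and Välimäki (1996), who prove efficiency under a common discount factor. Felli and Harris (1996) study a labor-market counterpart, and Kehoe, Larsen, and Pastorino (2017) study personalized pricing of experience goods.

The closest inefficiency result is that of Bergemann and Välimäki (2000). There, one uncertain product competes with a known one under Brownian learning, and small buyers ignore the value of information. Experimentation is excessive because the established seller also gains from it. That economic mechanism is theirs. Our contribution is the exact solution with two uncertain products, general feedback, and three discount factors. We know of no earlier index theorem for this game with unequal discounting.

### Competing Algorithms

Aridor, Mansour, Slivkins, and Wu (2020) study bandit algorithms that compete for short-lived users. Jagadeesan, Jordan, and Haghtalab (2022) study whether competition aligns platforms with a population of users. CMNS consider a long-lived, multi-homing user whose patience differs from the firms'. In these models the competing platforms do not set prices.

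### Fluctuation Theory and Bandits

We use the Spitzer–Baxter factorization of a random walk (Spitzer 1956; Feller 1971, Chapter XVIII). It is an established tool for single-agent problems, including optimal stopping (Darling, Liggett, and Taylor 1972; Boyarchenko and Levendorskii 2007) and Lévy bandits (Kaspi and Mandelbaum 1995). Keener (1985) expresses the optimal rule for a two-state bandit through Spitzer series, so we do not regard the single-agent bonus as new. One step of our proof uses an integral over index levels in the style of Whittle (1980). The new steps are the reduction of the game to one separable operator equation, and the proof that its solution is nonnegative although the operators generally lack a maximum principle.

## 3 Model

Time is discrete and infinite. In each period, firms $j=1,2$ simultaneously post ad loads $p_j\in\mathbb R$, and the user visits exactly one firm. She loses $p_j$ and the visited firm earns $p_j$. A negative load is a subsidy. Firm $j$ discounts by $\delta_j\in[0,1)$ and the user by $\beta\in[0,1)$. We write $-j$ for the rival of $j$.

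### 3.1 Information and Learning

The user's match with line $j$ is $\theta_j\in\{0,1\}$. The matches are independent and initially unknown to everyone. A visit to $j$ gives expected gross utility $u_j^{\theta_j}$, where $u_j^1\ge u_j^0$. It also produces a public signal with law $Q_j^{\theta_j}$, which contains everything she learns from the visit. Signals are conditionally independent. Their laws are arbitrary and may allow conclusive news.

The state is $\lambda=(\lambda_1,\lambda_2)\in[0,1]^2$, where $\lambda_j$ is the posterior probability that $\theta_j=1$. Put $u_j(\lambda)=(1-\lambda_j)u_j^0+\lambda_ju_j^1$. For bounded measurable $f$, let $P_jf(\lambda)$ be the expected value of $f$ after one visit to $j$. The order of observations does not affect the posterior, and beliefs are martingales, so

$$P_1P_2=P_2P_1,\qquad P_ju_k=u_k. \tag{1}$$

A *mass-market* line has $u^0=u^1=c$ and $Q^0=Q^1$. A niche line as in CMNS has $u^1=\alpha$, $u^0=1-\alpha$, and Bernoulli or Gaussian feedback. Besides ad loads and discrete time, our model differs from theirs in two respects: each firm carries a single line, and feedback is public.

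### 3.2 Firms' Decisions

We consider pure Markov perfect equilibria. Loads are bounded measurable functions of $\lambda$, and the user's choice is a measurable function of $\lambda$ and the posted loads. Let $W$ and $V_j$ be the values of the user and firm $j$. The *allocation* is the partition $(X_1,X_2)$ of states according to which firm is visited.

Firm $j$ is indifferent between winning and losing the current visit at the load $\delta_j(P_{-j}V_j-P_jV_j)$. This is its opportunity cost. An equilibrium is *cautious* if no load is below opportunity cost. From now on, "equilibrium" means cautious equilibrium.

Define

$$C_j=(I-\delta_1P_j)(I-\delta_2P_j)(I-\beta P_j)^{-1},\qquad \chi=\frac{(1-\delta_1)(1-\delta_2)}{1-\beta}.$$

**Lemma 1.** *A measurable partition $(X_1,X_2)$ is an equilibrium allocation if and only if there are bounded measurable $f_1,f_2$ with*

$$C_1f_1-C_2f_2=\chi(u_1-u_2),\qquad f_j\ge0,\qquad f_j=0\text{ on }X_{-j}. \tag{2}$$

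*The values and loads of any equilibrium are obtained from such a pair by*

$$V_j=(I-\delta_jP_{-j})^{-1}f_j,\qquad p_j=(I-\delta_jP_j)V_j,\qquad W=(I-\beta P_j)^{-1}(u_j-p_j). \tag{3}$$

The function $f_j$ is firm $j$'s margin over opportunity cost. Each $C_j$ involves all three discount factors but only one line of content. The proof uses only (1), so the lemma holds for any Bayesian learning model with bounded expected utilities and conditionally independent signals.

With a common discount factor, $C_j=I-\delta P_j$ and (2) is equivalent to a Bellman equation. If instead $\delta_1=\delta_2=\delta\ne\beta$, the coefficient of $P_j^2$ in $I-C_j$ is $-(\delta-\beta)^2$. The corresponding planner would face negative transition weights, so the usual dynamic programming arguments fail.

## 4 Competition

### 4.1 Against a Mass-Market Provider

We begin with a comparison that does not require binary matches. Let firm 2 carry the mass-market line. A monopolist that owns both lines and maximizes gross utility with discount factor $\delta_1$ obtains a surplus $M$ over always serving mass-market content, where

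$$M=\max\{0,\;u_1-c+\delta_1P_1M\}.$$

**Proposition 1.** *Let firm 2 be a mass-market provider, let line 1 follow any Bayesian learning model as above, and suppose $\beta\le\delta_2$. In every equilibrium $V_1\ge M$, firm 1 is visited wherever $M>0$, and*

$$W=\frac{c-(1-\delta_2)V_2}{1-\beta}\le\frac c{1-\beta}.$$

The proof shows that wherever the niche firm is visited, it charges

$$p_1=u_1-c+\frac{(1-\delta_2)(\delta_2-\beta)}{1-\beta}\,P_1V_2 .$$

Bad news about the niche gives the rival market power. The rival therefore likes the niche to be tried and competes softly. The user expects to pay for that market power later, and demands compensation for trying the niche. These forces cancel when she is as patient as the rival. When she is less patient, exploration is subsidized.

### 4.2 Duopoly

Let $\Delta_j(n)\in[0,1]$ be the total variation distance between the laws of $n$ signals from line $j$ under a good and a bad match. Define

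$$b_j(d)=\sum_{n\ge1}\frac{d^{\,n}}n\,\Delta_j(n),\qquad B_j=b_j(\delta_1)+b_j(\delta_2)-b_j(\beta).$$

The *market index* of line $j$ is its expected utility after $B_j$ is added to the log-odds of a good match:

$$\nu_j(\lambda_j)=\frac{(1-\lambda_j)u_j^0+e^{B_j}\lambda_ju_j^1}{(1-\lambda_j)+e^{B_j}\lambda_j}. \tag{4}$$

**Theorem 1.** *In the model of Section 3, for all feedback laws and all $\delta_1,\delta_2,\beta\in[0,1)$, there is an equilibrium in which the user visits the firm with the higher market index. Ties may be broken by any measurable rule. The values and loads are Lipschitz in $\lambda$ and are given explicitly by (3) and (A4).*

Call an equilibrium *monotone* if a visited firm is still visited when its own belief rises or its rival's falls. Call feedback *symmetric* if $Q^0$ and $Q^1$ are mutually absolutely continuous and the log-likelihood ratio $\xi$ has under $Q^1$ the law that $-\xi$ has under $Q^0$. The Bernoulli and Gaussian feedback in CMNS is symmetric.

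**Theorem 2.** *An equilibrium has the values and loads of Theorem 1, and the same allocation wherever $\nu_1\ne\nu_2$, if either*

*(a) it is monotone, or*

*(b) both lines have symmetric feedback and $V_1,V_2$ are Lipschitz on $[0,1]^2$.*

The benchmarks are special cases of the same formula.

**Corollary 1.** *For a single decision maker who maximizes gross utility with discount factor $d$, the index rule with bonuses $b_j(d)$ is optimal. If $\delta_1=\delta_2=\delta$ and $Q_j^0\ne Q_j^1$, the market bonus $B_j$ is strictly decreasing in $\beta$, and exceeds $b_j(\delta)$ exactly when $\beta<\delta$.*

A monopolist thus uses $b_j(\delta)$. With loads fixed at zero, the user solves her own problem and uses $b_j(\beta)$, which is the user-optimal outcome of the CMNS duopoly. This gives Table 1.

Against a mass-market provider, with $u^0<c<u^1$, the niche is served above the cutoff $\hat\lambda$ given by

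$$\frac{\hat\lambda}{1-\hat\lambda}=\frac{c-u^0}{u^1-c}\,e^{-B}. \tag{5}$$

**Corollary 2.** *Let a niche firm face a mass-market provider, with $u^0<c<u^1$.*

*(a) Take the Gaussian feedback of CMNS, periods of length $h$, $\delta_1=\delta_2=e^{-r_fh}$, and $\beta=e^{-r_uh}$. As $h\to0$,*

$$e^{-B}\to\left(\frac{\gamma(r_f)-1}{\gamma(r_f)+1}\right)^{2}\frac{\gamma(r_u)+1}{\gamma(r_u)-1},\qquad \gamma(r)=\sqrt{1+\frac{8r\alpha(1-\alpha)}{(2\alpha-1)^2}}.$$

*(b) Fix $\beta$, a prior in $(0,1)$, and feedback with $K=\mathrm{KL}(Q^0\|Q^1)\in(0,\infty)$. As $\delta_1=\delta_2=\delta\to1$, the expected number of niche visits by a user with a bad match is asymptotic to $\frac2K\log\frac1{1-\delta}$. Under monopoly it is asymptotic to $\frac1K\log\frac1{1-\delta}$.*

For example, take $\alpha=0.8$, $c=0.7$, $r_f=2$, and a myopic user. The limiting cutoff is $0.83$ under competition without loads, $0.71$ under monopoly, and $0.54$ under competition with loads.

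### 4.3 Correlated Tastes

Independence can be dropped when the lines have the same payoff levels, even if their feedback differs. Let $\pi_{ab}$ be the posterior probability that $(\theta_1,\theta_2)=(a,b)$.

**Proposition 2.** *Suppose $u_1^\theta=u_2^\theta=u^\theta$ with $u^1>u^0$. For every joint prior there is an equilibrium in which firm 1 is visited when $e^{B_1}\pi_{10}>e^{B_2}\pi_{01}$, and firm 2 when the inequality is reversed.*

## 5 Algorithmic Upgrades

A myopic algorithm sets its load to maximize current revenue, and so acts as a firm with $\delta_j=0$. Theorem 1 therefore covers every combination of myopic and forward-looking algorithms. Let $\delta>0$ be the firms' true discount factor.

**Table 2: Market bonus by technology**

| Forward-looking firms | None | One | Two |
|---|---|---|---|
| $B_j$ | $-b_j(\beta)$ | $b_j(\delta)-b_j(\beta)$ | $2b_j(\delta)-b_j(\beta)$ |

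Each upgrade adds $b_j(\delta)$ to the bonus of line $j$, whichever firm upgrades and however impatient the user is. If both algorithms are myopic and the user is not, the market penalizes informative content.

**Corollary 3.** *Let a niche firm face a mass-market provider, with $u^0<c<u^1$ and $Q^0\ne Q^1$. Compare the equilibria of Theorem 1 before and after both firms upgrade.*

*(a) At every belief $\lambda<1$ at which the niche was served before the upgrade, the user is strictly worse off after it.*

*(b) If $\beta=0$, the niche firm's $\delta$-discounted profit rises by at least the gain a monopolist obtains from the same upgrade, when ties before the upgrade are broken alike in both markets.*

By contrast, in the CMNS duopoly the upgrade never hurts the user, and it yields no return when she is myopic.

## 6 Conclusion

Whose patience governs exploration depends on how firms compete. When two specialized platforms compete in ad loads, all three time preferences matter and combine additively. Each firm contributes its own exploration bonus, and the user's is subtracted.

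The market structure matters for this formula. Suppose the niche firm in Section 4.1 can also serve the same mass-market content, or a second identical mass-market provider enters. There is then an equilibrium in which mass-market content carries no load, the niche is served at load $u_1-c$, and exploration follows the monopoly rule. We have not solved the game with general catalogs, more firms, or private feedback. Our uniqueness result also leaves open non-cautious and history-dependent equilibria.

## Appendix

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### Proof of Lemma 1

*Necessity.* The user is indifferent between the equilibrium offers, since otherwise the visited firm could raise its load. Hence $W=u_j-p_j+\beta P_jW$ for both $j$.

The unvisited firm posts exactly its opportunity cost. It cannot post less by caution, and if it posted more, a small cut would win the visit at a gain. Hence $V_j=p_j+\delta_jP_jV_j$ for both $j$.

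Set $f_j=(I-\delta_jP_{-j})V_j$. This equals $p_j$ minus opportunity cost, so it is nonnegative and vanishes on $X_{-j}$. We have obtained (3). By (1), the two expressions for $W$ in (3) agree if and only if

$$(I-\beta P_1)^{-1}p_1-(I-\beta P_2)^{-1}p_2=\frac{u_1-u_2}{1-\beta}.$$

Substitute $p_j=(I-\delta_jP_j)(I-\delta_jP_{-j})^{-1}f_j$ and apply the invertible operator $(I-\delta_1P_2)(I-\delta_2P_1)$. The result is the equation in (2).

*Sufficiency.* Given (2), define $V_j,p_j,W$ by (3). The last calculation shows that $W$ is well defined. Facing loads $p_1',p_2'$, let the user maximize

$$u_j-p_j'+\beta P_jW=W-(p_j'-p_j),$$

breaking ties according to $(X_1,X_2)$. Then $W$ solves her Bellman equation.

Firm $j$ can win only with $p_j'\le p_j$, which yields at most $p_j+\delta_jP_jV_j=V_j$. Losing yields $\delta_jP_{-j}V_j=V_j-f_j\le V_j$. Posting $p_j$ yields exactly $V_j$, because $f_j=0$ on $X_{-j}$. Since $V_j$ is bounded and $\delta_j<1$, iterating these inequalities rules out every deviation. Finally, $f_j\ge0$ gives caution. ∎

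### Factorization of the Learning Process

Fix one line and drop its subscript. Let $q^0,q^1$ be the densities of a string of $n$ signals under the two matches, with respect to a dominating product measure. For a set $E$ of such strings, let $Q^\theta(E)$ be its probability under match $\theta$, and define

$$T_Ef(\lambda)=\mathbb E_\lambda[f(\text{posterior})\,\mathbf 1_E].$$

This operator is positive and has sup norm at most 1. If $f$ is identified with its homogeneous extension $F(x,y)=(x+y)f(y/(x+y))$, then

$$T_EF(x,y)=\int_EF(xq^0,yq^1).$$

Three facts follow. First, $T_ET_{E'}=T_{E\times E'}=T_{E'}T_E$. Second,

$$T_E(1-\lambda)=Q^0(E)(1-\lambda),\qquad T_E\lambda=Q^1(E)\lambda. \tag{A1}$$

Third, $T_E$ does not increase the $\ell^1$-Lipschitz constant of $F$, or a Lipschitz constant in the other line's belief. Every operator below is an absolutely convergent series in products of the $T_E$. All of them therefore commute and preserve Lipschitz functions.

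Call $E$ *upward* if $q^1>q^0$ on $E$, and *downward* if $q^1\le q^0$ on $E$. Each class is closed under products. An upward $T_E$ evaluates $f$ only at weakly higher beliefs, and a downward one only at weakly lower beliefs.

Let $E_n$ be the set of length-$n$ strings with $q^1>q^0$. Put $U_n=T_{E_n}$ and $D_n=P^n-U_n$, and for $d\in[0,1)$ define

$$R^\uparrow(d)=\exp\Big(-\sum_{n\ge1}\frac{d^n}nU_n\Big),\qquad R^\downarrow(d)=\exp\Big(-\sum_{n\ge1}\frac{d^n}nD_n\Big).$$

Then $R^\uparrow(d)R^\downarrow(d)=I-dP$. For either arrow and $d\ge d'$, the operator $R(d')R(d)^{-1}$ is the exponential of a positive operator. Thus

$$R(d')R(d)^{-1}f\ge f\qquad\text{whenever } f\ge0,\ d\ge d'. \tag{A2}$$

Taking $d'=0$ covers $R(d)^{-1}$.

The next lemma is the Spitzer–Baxter identity. We give the standard argument to confirm that it allows conclusive signals.

**Lemma 2.** *Let $\tau$ be the first $n\ge1$ at which the string observed so far has $q^1>q^0$. Then $R^\uparrow(d)=I-H$, where $H=\sum_nd^nT_{\{\tau=n\}}$. The same holds for $R^\downarrow(d)$ with the condition $q^1\le q^0$. In both cases $He\le d\,e$ for every nonnegative affine function $e$.*

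*Proof.* Put $N=\sum_{n\ge0}d^nT_{\{\tau>n\}}$. From $T_{\{\tau>n\}}P=T_{\{\tau=n+1\}}+T_{\{\tau>n+1\}}$ we get $N(I-dP)=I-H$. Taking logarithms of formal power series in $d$ gives

$$\log(I-H)+\sum_n\frac{d^n}nU_n=\log N-\sum_n\frac{d^n}nD_n.$$

Each coefficient is a finite combination of upward operators by the left side, and of downward operators by the right side. At $0<\lambda<1$ its kernel is carried by both $(\lambda,1]$ and $[0,\lambda]$, so it vanishes. Its two eigenvalues in (A1) are then zero, so it also vanishes at $\lambda=0,1$. Exponentiating proves the identity. The downward case exchanges the roles of the two classes. The last claim follows from (A1). ∎

**Lemma 3.** *Let $d,d'\in[0,1)$.*

*(i) If $e\ge0$ is affine and $J$ is a lower interval of $[0,1]$, then $R^\uparrow(d)(e\mathbf 1_J)\ge(1-d)e\mathbf 1_J$. The same holds for $R^\downarrow(d)$ and upper intervals.*

*(ii) Let $a(\lambda)=a_0(1-\lambda)+a_1\lambda$, where either $a_0,a_1\ge0$ or $a_1<0$. Then*

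$$R^\uparrow(d')R^\uparrow(d)\,a_+\ge(1-d')(1-d)\,a_+.$$

*Proof.* (i) Off $J$ both sides vanish. On $J$, use $H(e\mathbf 1_J)\le He\le de$.

(ii) If $a_0,a_1\ge0$, then $a$ and $R^\uparrow(d)a$ are nonnegative and affine, and Lemma 2 applies twice.

Suppose $a_1<0$. Let $\mathcal D$ be the class of bounded $f\ge0$ with $f(1)=0$ for which $f(\lambda)/(1-\lambda)$ is nonincreasing on $[0,1)$. For $f\in\mathcal D$, $\lambda<1$, and $\lambda'\ge\lambda$,

$$f(\lambda')\le(1-\lambda')\frac{f(\lambda)}{1-\lambda}.$$

Lemma 2 gives $Hf\le df$, and so $R^\uparrow(d)f\ge(1-d)f$ on $\mathcal D$. Since $a_+\in\mathcal D$, it remains to show that $R^\uparrow(d)a_+\in\mathcal D$.

This function is nonnegative and vanishes on the upper interval $\{a\le0\}$, which contains 1. On $\{a>0\}$ it equals $R^\uparrow(d)a-Ha_-$. Divide by $1-\lambda$ and put $\ell=\lambda/(1-\lambda)$. By (A1), the first term becomes affine in $\ell$ with negative slope. The subtracted term becomes a nonnegative combination of the functions

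$$\int_E(-a_0q^0-a_1\ell q^1)_+,$$

each nondecreasing in $\ell$. The difference is therefore nonincreasing. ∎

### Proof of Theorem 1

**Step 1: Construction.** For each arrow, put $C_j^{\bullet}=R_j^{\bullet}(\delta_1)R_j^{\bullet}(\delta_2)R_j^{\bullet}(\beta)^{-1}$, so that $C_j=C_j^\uparrow C_j^\downarrow$. By (A1), $(C_j^\uparrow)^{-1}$ multiplies $1-\lambda_j$ and $\lambda_j$ by $k_j^0$ and $k_j^1$ respectively, where

$$k_j^\theta=\exp\Big(\sum_n\frac{\delta_1^n+\delta_2^n-\beta^n}n\,Q_j^\theta(E_n)\Big).$$

Since $Q_j^1(E_n)-Q_j^0(E_n)=\Delta_j(n)$, we have $k_j^1/k_j^0=e^{B_j}$. With $e_j=k_j^0(1-\lambda_j)+k_j^1\lambda_j>0$, it follows that

$$G:=\chi\,(C_1^\uparrow C_2^\uparrow)^{-1}(u_1-u_2)=\chi\,e_1e_2\,(\nu_1-\nu_2). \tag{A3}$$

Define

$$f_1=(C_1^\downarrow)^{-1}C_2^\uparrow\,G_+,\qquad f_2=(C_2^\downarrow)^{-1}C_1^\uparrow\,G_-. \tag{A4}$$

These functions are Lipschitz, and

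$$C_1f_1-C_2f_2=C_1^\uparrow C_2^\uparrow(G_+-G_-)=\chi(u_1-u_2).$$

By Lemma 1 and symmetry, it suffices to show that $f_1=0$ where $\nu_1\le\nu_2$ and $f_1>0$ elsewhere.

**Step 2: Support.** The value $f_1(\lambda)$ depends on $G_+$ only at points with $\lambda_1'\le\lambda_1$ and $\lambda_2'\ge\lambda_2$. Each $\nu_j$ is nondecreasing. So if $\nu_1\le\nu_2$ at $\lambda$, then $G_+$ vanishes at all those points and $f_1(\lambda)=0$.

**Step 3: Positivity when $\beta\le\max(\delta_1,\delta_2)$.** Write

$$f_1=\big[(C_1^\downarrow)^{-1}R_2^\uparrow(\beta)^{-1}\big]\;R_2^\uparrow(\delta_1)R_2^\uparrow(\delta_2)\,G_+.$$

Pair $R_1^\downarrow(\beta)$ with the inverse factor for the larger $\delta_j$. The bracket is then a product of operators of the form (A2).

For fixed $\lambda_1$, the function $G$ is affine in $\lambda_2$, and its coefficient $a_\theta$ is a positive multiple of $\nu_1-u_2^\theta$. Since $u_2^1\ge u_2^0$, the inequality $a_1\ge0$ implies $a_0\ge0$. Lemma 3(ii) therefore applies, and $f_1\ge(1-\delta_1)(1-\delta_2)G_+$.

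**Step 4: Positivity when $\beta>\max(\delta_1,\delta_2)$.** Now write

$$f_1=\big[R_1^\downarrow(\delta_1)^{-1}R_1^\downarrow(\delta_2)^{-1}R_2^\uparrow(\delta_2)R_2^\uparrow(\beta)^{-1}\big]\;R_1^\downarrow(\beta)R_2^\uparrow(\delta_1)\,G_+.$$

The bracket is again a product of operators of the form (A2). By (A3),

$$G_+=\chi\int_{\mathbb R}\big(e_1\mathbf 1_{\{\nu_1>m\}}\big)\big(e_2\mathbf 1_{\{\nu_2\le m\}}\big)\,dm.$$

The first indicator describes an upper interval of $\lambda_1$ and the second a lower interval of $\lambda_2$. Fubini's theorem and Lemma 3(i), applied to each factor, give $f_1\ge(1-\beta)(1-\delta_1)G_+$. ∎

### Proof of Theorem 2(a)

We first show that our operators preserve signs at the edge of a support.

**Lemma 4.** *Let $J\subset[0,1]$ be a nonempty lower interval with right endpoint $z$. Take $\lambda^k\in J$ tending to $z$, with $\lambda^k=z$ if $z\in J$. Let $A=\sum_na_nU_n$, with real $a_n$ and $\sum|a_n|<\infty$. There is $\kappa>0$ such that*

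$$e^A(h\mathbf 1_J)(\lambda^k)\to\kappa\,h(z)$$

*for every continuous $h$. The same holds for upper intervals and left endpoints, with $D_n$ in place of $U_n$.*

*Proof.* Let $E$ be upward in the first case and downward in the second. By dominated convergence, $T_E(h\mathbf 1_J)(\lambda^k)\to\varphi(E)h(z)$, where $\varphi$ is as follows.

- If $0<z<1$, every string that moves the belief eventually takes it out of $J$. So $\varphi(E)=Q^0(E\cap\{q^0=q^1\})$.
- If $z\in\{0,1\}\cap J$, the belief never moves. So $\varphi(E)=Q^z(E)$.
- If $z\in\{0,1\}\setminus J$, only conclusive strings leave $J$. So $\varphi(E)=Q^z(E\cap\{q^0q^1>0\})$.

In each case $\varphi(E\times E')=\varphi(E)\varphi(E')$ for events of the given direction. Expanding $e^A$ and passing to the limit term by term gives $\kappa=\exp\sum_na_n\varphi(E_n)>0$, with $E_n^c$ in place of $E_n$ in the downward case. ∎

Take a monotone equilibrium with margins $f_1,f_2$. Applying $(C_1^\uparrow C_2^\uparrow)^{-1}$ to (2) gives

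$$C_1^\downarrow(C_2^\uparrow)^{-1}f_1-C_2^\downarrow(C_1^\uparrow)^{-1}f_2=G.$$

The first term evaluates $f_1$ only at weakly lower $\lambda_1$ and weakly higher $\lambda_2$. By monotonicity it vanishes on $X_2$. Likewise the second term vanishes on $X_1$. Hence

$$f_1=(C_1^\downarrow)^{-1}C_2^\uparrow(G\mathbf 1_{X_1}),\qquad f_2=-(C_2^\downarrow)^{-1}C_1^\uparrow(G\mathbf 1_{X_2}).$$

It suffices to prove $G\ge0$ on $X_1$. By symmetry we then have $G\le0$ on $X_2$, and these formulas become (A4).

Suppose $G(\lambda^\circ)<0$ for some $\lambda^\circ\in X_1$. By (A3), $G<0$ on $[0,\lambda_1^\circ]\times[\lambda_2^\circ,1]$. The sections $S(\lambda_1)=\{\lambda_2:(\lambda_1,\lambda_2)\in X_1\}$ are lower intervals that grow with $\lambda_1$. Put

$$J_2=S(\lambda_1^\circ),\qquad J_1=\{\lambda_1:S(\lambda_1)\supseteq J_2\}.$$

The lower interval $J_2$ has right endpoint $z_2\ge\lambda_2^\circ$, and the upper interval $J_1$ has left endpoint $z_1\le\lambda_1^\circ$.

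Choose $\lambda_2^k\to z_2$ as in Lemma 4, and fix $\lambda_1\le\lambda_1^\circ$. If $\lambda_1\in J_1$, then $S(\lambda_1)=J_2$ and Lemma 4 applies. Otherwise $\lambda_2^k$ eventually lies above $S(\lambda_1)$. In both cases,

$$C_2^\uparrow(G\mathbf 1_{X_1})(\lambda_1,\lambda_2^k)\to\kappa\,G(\lambda_1,z_2)\mathbf 1_{J_1}(\lambda_1),$$

with $\kappa>0$ independent of $\lambda_1$. The operator $(C_1^\downarrow)^{-1}$ evaluates only at weakly lower $\lambda_1$. So bounded convergence and $f_1\ge0$ give

$$(C_1^\downarrow)^{-1}\big[G(\cdot,z_2)\mathbf 1_{J_1}\big]\ge0\quad\text{on }[0,\lambda_1^\circ].$$

Applying Lemma 4 at $z_1$ yields $G(z_1,z_2)\ge0$, a contradiction. ∎

### Proof of Theorem 2(b)

Let $f_j'$ be the margins of the given equilibrium, and put $g_j=f_j-f_j'$ with $f_j$ from (A4). The $g_j$ are Lipschitz, and

$$C_1g_1=C_2g_2,\qquad g_1g_2=-f_1f_2'-f_1'f_2\le0. \tag{A5}$$

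Signals are never conclusive, so updating preserves each corner, each open edge, and the interior of the square. We prove $g_1=g_2=0$ on these faces in order of dimension. At a corner $C_1=C_2=\chi$, and (A5) gives the claim.

Now take a face on whose boundary the $g_j$ vanish. Let $x$ be the vector of log-odds of its free coordinates, and let $\rho$ be the product of $\sqrt{\lambda_i(1-\lambda_i)}$ over them. The distance to the boundary is at most $2\rho$, so $\psi_j=g_j/\rho$ is bounded. For a free coordinate $i$, Bayes' rule gives

$$\rho^{-1}P_i(\rho\psi)(x)=\int\psi(x+\xi\,\mathbf e_i)\sqrt{q^0q^1},\qquad \xi=\log(q^1/q^0),$$

where $\mathbf e_i$ is the coordinate vector. This is convolution with a measure of mass at most 1. The measure is symmetric because the feedback is, and it integrates $e^{|\xi|/2}$. For a fixed coordinate, $P_i$ is the identity.

Thus each $P_i$ has a real Fourier multiplier with values in $[-1,1]$. By (A5), $\psi_2=\mu*\psi_1$, where $\mu$ is the finite signed measure representing $C_2^{-1}C_1$. Its Fourier transform is real and bounded below by some $\varepsilon>0$.

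The Neumann series defining $\mu$ still converge under the weight $e^{\eta|y|}$ for small $\eta>0$. We can therefore choose $\eta>0$ with

$$\varepsilon':=\int(e^{\eta|y|}-1)\,|\mu|(dy)<\varepsilon.$$

Put $\omega(x)=e^{-\eta|x|}$, so that $\omega\psi_1\in L^2$ and $|\omega(x)/\omega(x-y)-1|\le e^{\eta|y|}-1$. Plancherel's theorem and Young's inequality give

$$0\ge\int\omega^2\psi_1\psi_2\,dx\ge(\varepsilon-\varepsilon')\|\omega\psi_1\|_2^2.$$

By continuity $\psi_1=0$, and then $\psi_2=0$.

The margins therefore agree, and so do the values and loads. Since $f_j>0$ wherever $\nu_j>\nu_{-j}$, firm $j$ is visited there. ∎

### Proof of Proposition 1

Here $P_2=I$. By (3), $V_j\ge0$, $p_2=(1-\delta_2)V_2$, and $W=(c-p_2)/(1-\beta)$. Consequently

$$p_1=u_1-(I-\beta P_1)W=u_1-c+\frac{1-\delta_2}{1-\beta}\big[f_2+(\delta_2-\beta)P_1V_2\big]\ge u_1-c.$$

Hence $V_1\ge\max\{0,u_1-c+\delta_1P_1V_1\}$. Iterating this monotone contraction gives $V_1\ge M$. Where $M>0$, the margin $f_1=(1-\delta_1)V_1$ is positive, so firm 1 is visited. ∎

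### Proof of Proposition 2

Extend functions of $\pi$ homogeneously to $\mathbb R_+^4$. For line 1, define $T_EF(\pi)=\int_EF((\pi_{ab}q^a)_{a,b})$, and define the operators for line 2 in the same way using $q^b$. These operators commute, and on product measures they agree with the earlier ones.

Define $G$ by the first expression in (A3), and $f_1,f_2$ by (A4). The linear equation in (2) holds by the same algebra, and

$$G=\chi(u^1-u^0)\big(k_1^1k_2^0\,\pi_{10}-k_1^0k_2^1\,\pi_{01}\big).$$

Each $T_E$ preserves functions of $(\pi_{10},\pi_{01})$ alone, so $f_1$ and $f_2$ are such functions. Every nonnegative pair $(\pi_{10},\pi_{01})$ is attained by an unnormalized product measure $(s_at_b)$: take $s=(\pi_{01},\pi_{10})$ and $t=(1,1)$. The sign and support properties proved in Theorem 1 therefore hold for every $\pi$, and Lemma 1 applies. ∎

### Proofs of the Corollaries

*Corollary 1.* Set $\delta_1=\delta_2=\beta=d$ in Theorem 1, so that $B_j=b_j(d)$. By (3), the sum $Z=W+V_1+V_2$ satisfies $(I-dP_j)Z=u_j+f_{-j}$. Thus $Z=\max_j\{u_j+dP_jZ\}$, and the index rule attains the maximum. The remaining claims hold because $b_j$ is strictly increasing when $Q_j^0\ne Q_j^1$. ∎

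*Corollary 2.* (a) Put $s=(2\alpha-1)/\sqrt{\alpha(1-\alpha)}$ and let $\Phi$ be the standard normal distribution function. Then $\Delta(n)=2\Phi(s\sqrt{nh}/2)-1$. Hence $b(e^{-rh})$ is a Riemann sum of a decreasing integrable function, and it converges to

$$\int_0^\infty e^{-rt}\,\frac{2\Phi(s\sqrt t/2)-1}t\,dt=\log\frac{\gamma(r)+1}{\gamma(r)-1}.$$

The equality holds because both sides vanish as $r\to\infty$ and have derivative $-1/(r\gamma(r))$.

(b) Since $\Delta(n)\to1$, we have $b(\delta)\sim\log\frac1{1-\delta}$. Under a bad match, the log-odds form a random walk with integrable steps of mean $-K$. By (5), niche visits end when the walk has fallen by $B+O(1)$. For such a walk, the expected time to fall by $x$ is asymptotic to $x/K$ (Gut 2009, Chapter 3). Take $B=2b(\delta)-b(\beta)$ for the duopoly and $B=b(\delta)$ for the monopoly. ∎

*Corollary 3.* (a) The formula $W=(c-(1-\delta_2)V_2)/(1-\beta)$ follows from (3) for all discount factors. Before the upgrade, $V_2=f_2=0$ at $\lambda$, so $W=c/(1-\beta)$.

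After the upgrade, $V_2=\sum_{n\ge0}\delta^nP_1^nf_2$. The function $f_2$ is continuous and nonnegative, and (2) gives $f_2(0)=c-u^0>0$. Under repeated niche visits the belief tends to 0 with probability $1-\lambda>0$. Hence $V_2(\lambda)>0$, and $W$ is strictly lower.

(b) Before the upgrade, $B=0$, so the niche is served according to the greedy rule. By the proof of Proposition 1, its load when served is $u_1-c$. The niche firm's $\delta$-discounted profit therefore equals the monopolist's surplus under the myopic algorithm. After the upgrade, its profit is at least $M$ by Proposition 1. ∎
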